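# A Short Proof of the Bounds for Incremental Hessian Estimation, With a Corrected Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Maritan, Schenato and Dey stated a bound on the number of random directions that an incremental zeroth-order estimator needs to approximate a fixed or moving Hessian. As printed, their theorem is false: we give an instance where it promises failure probability at most 0.1 and the true probability is at least 0.7. We prove both of its cases, with the same formulas, after replacing the rate $\sqrt{1-3/(d(d+2))}$ by $\sqrt{1-2/(d(d+2))}$. The constant 2 is optimal. The only exception is a warm start with almost no initial error and a permitted failure probability $\delta>4/9$, where the statement can fail even with the new rate. Apart from almost exact warm starts, the failure probability improves from $\delta$ to $\delta^2$. The proof consists of a one-step mean-square estimate and one scalar inequality.

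**INDEX TERMS** Estimation, finite difference methods, randomized Kaczmarz method, zeroth-order optimization.

## I. INTRODUCTION

A second-order method applied to a black-box function has to learn curvature from function values. The estimator of Leventhal and Lewis [2] does so one random direction at a time, and its output can be carried over when the query point moves. A guarantee for it must account for three effects: *(i)* the contraction produced by each measurement, *(ii)* the finite-difference error, and *(iii)* the drift of the Hessian.

Theorem 1 of Maritan, Schenato and Dey [1] addresses all three by following the expected norm of the error. We follow its root mean square instead. The finite-difference error is orthogonal to the rest of the error, so the first two effects separate exactly. The third costs one triangle inequality.

### A. PRELIMINARIES AND RELATED WORK

*Incremental Hessian estimation:* The mean-square contraction factor $1-2/(d(d+2))$ for exact measurements is due to [2]. Stich, Müller and Gärtner [3] give the exact expected one-step progress, show that this factor is essentially tight in mean square, and apply Markov's inequality to the squared error. The finite-difference version is used for federated learning in [4] and analyzed in [1]. Remark 1 of [1] mentions the rate used here, but sets it aside for a faster one.

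*Randomized projections:* The estimator is a randomized Kaczmarz method [5] on symmetric matrices. Needell [6] treats noisy measurements in that method by Pythagoras' theorem. Our Lemma 1 is her argument combined with the moment bound of [2], and we reprove both ingredients. These are the closest earlier arguments. They bound the error for a fixed target, in a form different from that of [1].

*Tracking and lower bounds:* Alternating a contraction with a drift bound is standard in stochastic tracking [7], [8]. Our lower bound grants the estimator the best step along each random direction, an idea used for direct search by Jägersküpper [9].

### B. CONTRIBUTION AND ORGANIZATION

1) We give a short, self-contained proof of the corrected theorem. The added ingredient is the scalar inequality (7), which produces the formulas of [1] directly and handles both cases at once. It replaces the two nested expansions of conditional expectations in [1, Lemma 3 and (15)].
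2) We show that the printed theorem cannot be proved, by giving a counterexample for each of our two departures from it.

Section II states these results. Section III covers the adaptive iterates and orthonormal directions used in federated learning. Appendix A contains the entire proof of the theorem, and Appendix B contains the counterexamples.

## II. INCREMENTAL HESSIAN ESTIMATION

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of matrices and tensors. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The uniform distribution on the unit sphere of $\mathbb R^d$ is $\mathcal U(\mathbb S)$.

### A. BOUNDS FOR THE HESSIAN ESTIMATOR

**Assumption 1 (Smoothness):** The function $f:\mathbb R^d\to\mathbb R$ is of class $C^3$, and $\nabla f$, $\nabla^2f$, $D^3f$ are Lipschitz with positive constants $L_1$, $L_2$, $L_3$.

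Fix $\mu>0$. An *update* at $x$ draws a fresh independent $u\sim\mathcal U(\mathbb S)$ and replaces the symmetric estimate $\hat H$ by

$$\hat H'=\hat H+\left(\frac{f(x+\mu u)-2f(x)+f(x-\mu u)}{\mu^2}-u^T\hat Hu\right)uu^T. \tag{1}$$

We use the constants

$$N=d(d+2),\qquad \eta=\sqrt{1-\frac2N},\qquad \beta=\frac{\mu^2L_3}{12},\qquad \phi=\frac{\beta}{d(1-\eta)}.$$

**Lemma 1 (One update):** For a fixed $\hat H$, the errors $S=\hat H-\nabla^2f(x)$ and $S'=\hat H'-\nabla^2f(x)$ satisfy

$$\mathbb E\|S'\|_F^2\le\eta^2\|S\|_F^2+\beta^2 .$$

Iteration $k$ performs $r(k)$ updates at $x_k$, turning $\hat H_k^0$ into $\hat H_k^{r(k)}$. Its error is

$$e_k=\big\|\hat H_k^{r(k)}-\nabla^2f(x_k)\big\|_F .$$

As in the proof in [1], the points $x_k$ and the numbers $r(k)$ are deterministic. We read a condition $r\ge\log_\eta(a/c)$ as $\eta^rc\le a$, which also covers the cases where the logarithm is undefined.

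**Theorem 1 (Corrected form of [1, Theorem 1]):** Let Assumption 1 hold, and let $\epsilon>0$ and $\delta\in(0,1)$.

• *(Memory-less case)* If $\hat H_k^0=0$ and

$$\mu\le\sqrt{\frac{12d(1-\eta)}{L_3}\min\{\epsilon\delta,\sqrt dL_1\}},\qquad r(k)\ge\log_\eta\frac{\epsilon\delta-\phi}{\sqrt dL_1-\phi},$$

then $\mathbb P(e_k\ge\epsilon)\le\delta^2$.

• *(Warm-start case)* Fix a symmetric $\hat H_1^0$ and a number $e_0\ge\|\hat H_1^0-\nabla^2f(x_1)\|_F$. Let $\hat H_j^0=\hat H_{j-1}^{r(j-1)}$ for $j>1$, and define

$$c_1=e_0-\phi,\qquad c_j=\eta^{r(j-1)}c_{j-1}+\sqrt dL_2\|x_j-x_{j-1}\|. \tag{2}$$

If

$$\mu\le\sqrt{\frac{12d\epsilon\delta(1-\eta)}{L_3}},\qquad r(k)\ge\log_\eta\frac{\epsilon\delta-\phi}{c_k},$$

then $\mathbb P(e_k\ge\epsilon)\le\delta^2$ when $e_0\ge\phi/2$, and $\mathbb P(e_k\ge\epsilon)\le\frac94\delta^2$ otherwise.

In particular, $\mathbb P(e_k\ge\epsilon)\le\delta$ except possibly for a warm start with both $e_0<\phi/2$ and $\delta>4/9$. Since $e_0$ is only an upper bound, raising it to $\phi/2$ removes the exception.

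**Remark 1 (Agreement with the formulas of [1]):** We place the minimum under the square root, as the proof in [1] does. With $R_j=\sum_{z=j}^{k-1}r(z)$, recursion (2) gives

$$c_k=-\phi\,\eta^{R_1}+\sqrt dL_2\sum_{j=2}^k\eta^{R_j}\|x_j-x_{j-1}\|+\eta^{R_1}e_0 .$$

When $e_0$ is the exact initial error, this is the $c_k$ of [1], whose first term telescopes:

$$\phi\Big[\sum_{j=1}^{k-1}\big(\eta^{R_{j+1}}-\eta^{R_j}\big)-1\Big]=-\phi\,\eta^{R_1}.$$

**Remark 2 (Scaling):** Suppose $\epsilon\delta\le\sqrt dL_1$. Since $1/N\le1-\eta\le2/N$, the bound on $\mu$ has order $\sqrt{\epsilon\delta/(dL_3)}$. The expression $O(\epsilon\delta/\sqrt d)$ in [1] omits the root on $\epsilon\delta$. If $\mu$ is at most $1/\sqrt2$ times its bound, then $\phi\le\epsilon\delta/2$. As $\eta^r\le\exp(-r/N)$, the memory-less condition then holds whenever

$$r(k)\ge d(d+2)\log\frac{2\sqrt dL_1}{\epsilon\delta}.$$

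This is the order $O(d^2\log(\sqrt d/\epsilon\delta))$ claimed in [1].

### B. NECESSITY OF THE CORRECTIONS

The printed theorem uses the rate $\sqrt{1-3/N}$. Its derivation in [1, Lemma 1] replaces the eigenvalues of the error by their absolute values, which is invalid for indefinite matrices. The theorem itself fails as a result.

**Proposition 1 (The constant 2 is optimal):** Fix $\gamma>2$ and $\delta\in(0,1)$, and replace $\eta$ everywhere by $\sqrt{1-\gamma/N}$. For every large even $d$, there is an instance with $k=1$ that meets the hypotheses of both cases and has

$$\mathbb P(e_1\ge\epsilon)\ge1-O(d^{-2}).$$

For $\gamma=3$, $\delta=0.1$ and $d=100$, there is such an instance with $\mathbb P(e_1\ge\epsilon)\ge0.7$.

A second gap occurs in [1, Lemma 2], which bounds the one-step finite-difference error by $\beta/d$, although its computation gives only $\beta$. Inequality (7) recovers the factor $1/d$ once the error bound is at least $\phi/2$. Below that level, some restriction is needed.

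**Proposition 2 (The exception cannot be deleted):** With $\eta=\sqrt{1-2/N}$ and every large $d$, there is an instance meeting the warm-start hypotheses, with $e_0=0$ and $\delta$ close to 1, for which $\mathbb P(e_2\ge\epsilon)>\delta$.

We do not claim that the threshold $4/9$ is optimal.

## III. APPLICATION TO FEDERATED LEARNING

In the algorithm FedZCR of [1], the server averages the clients' second differences, and so performs (1) on the average loss. However, its iterates depend on earlier directions, and its directions come in orthonormal blocks. The same argument accommodates both features.

Let $x_k$, $\mu_k$, $r(k)$ and a tolerance $\epsilon_k>0$ be determined by the history before iteration $k$. Write $\phi_k$ for the value of $\phi$ at $\mu_k$. Given that history, let the directions come in independent orthonormal blocks of fixed sizes, with each vector distributed as $\mathcal U(\mathbb S)$.

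**Corollary 1 (Adaptive warm start):** Fix $\delta_k\in(0,1)$. Put $B_1=e_0$ and $B_k=\epsilon_{k-1}+\sqrt dL_2\|x_k-x_{k-1}\|$ for $k>1$. If

$$\phi_k+\eta^{r(k)}\max\{B_k-\phi_k,0\}\le\epsilon_k\sqrt{\delta_k}\qquad(k\le n),$$

then, with probability at least $\prod_{k\le n}(1-\delta_k)$, we have $e_k<\epsilon_k$ for all $k\le n$.

*Proof:* We use (3), (4) and (6) from Appendix A. In a block of $m\le d$ directions the matrices $u_iu_i^T$ are orthonormal, so updating along one direction leaves the error's coefficients along the others unchanged. Summing (3) over the block and using $\beta^2\le2\phi^2/N$, which follows from (6), gives

$$\mathbb E\|S'\|_F^2-\phi^2\le(1-2m/N)\big(\mathbb E\|S\|_F^2-\phi^2\big).$$

Since $0\le1-2m/N\le\eta^{2m}$, a root-mean-square bound $\phi+c$ with $c\ge0$ becomes $\phi+\eta^mc$.

Now condition on a history in which all earlier iterations succeeded. Iteration $k$ starts with error at most $B_k$, so the conditional mean of $e_k^2$ is at most $\epsilon_k^2\delta_k$. By Markov's inequality it succeeds with conditional probability at least $1-\delta_k$. Multiply these bounds over $k$. ∎

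This supplies the Hessian accuracy required by the cubic-regularization argument of [1, Theorem 2].

## IV. CONCLUSION

The root-mean-square error of the estimator obeys a bound $\phi+c$, in which each update multiplies $c$ by $\eta$ and each move adds the drift to $c$. This proves both cases of the theorem of [1] with the corrected rate, apart from the stated exception. The printed rate is not attainable, but the claimed order of the query complexity stands.

## APPENDIX A
## PROOFS OF SECTION II-A

### 1) PROOF OF LEMMA 1

The function

$$q(t)=f(x+tu)-2f(x)+f(x-tu)-t^2u^T\nabla^2f(x)u$$

has $q(0)=q'(0)=q''(0)=0$ and $|q'''(t)|\le2L_3t$ for $t\ge0$. Integrating three times shows that $b=q(\mu)/\mu^2$ satisfies $|b|\le\beta$.

By (1), $S'=S-(u^TSu)uu^T+b\,uu^T$. Thus the update replaces the coefficient $\langle S,uu^T\rangle=u^TSu$ along the unit-norm matrix $uu^T$ by $b$. By Pythagoras' theorem,

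$$\|S'\|_F^2=\|S\|_F^2-(u^TSu)^2+b^2. \tag{3}$$

Write $g\sim\mathcal N(0,I_d)$ as $\|g\|u$, where the factors are independent and $\mathbb E\|g\|^4=N$. If $\lambda_i$ are the eigenvalues of $S$, then $g^TSg$ is distributed as $\sum_i\lambda_ig_i^2$, which has mean $\operatorname{Tr}S$ and variance $2\|S\|_F^2$. Hence

$$N\,\mathbb E(u^TSu)^2=\mathbb E(g^TSg)^2=(\operatorname{Tr}S)^2+2\|S\|_F^2\ge2\|S\|_F^2. \tag{4}$$

Taking expectations in (3) proves the lemma. ∎

### 2) PROOF OF THEOREM 1

Call a number $c$ *valid* for the current error matrix $S$ if

$$c\ge-\phi/2\qquad\text{and}\qquad\big(\mathbb E\|S\|_F^2\big)^{1/2}\le\phi+c. \tag{5}$$

*After an update, $\eta c$ is valid.* We have $\eta/(1-\eta)=\eta(1+\eta)N/2\ge\eta^2N=N-2\ge d^2$, so

$$\beta^2=d^2(1-\eta)^2\phi^2\le\eta(1-\eta)\phi^2. \tag{6}$$

For $B=\phi+c\ge\phi/2$, this gives

$$\eta^2B^2+\beta^2\le\eta^2B^2+2\eta(1-\eta)B\phi\le\big(\eta B+(1-\eta)\phi\big)^2=(\phi+\eta c)^2. \tag{7}$$

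The new direction is independent of $S$, so Lemma 1 bounds the new mean square by the left side of (7). Also $\eta c\ge-\phi/2$.

*After a move from $x$ to $y$, the number $c+\sqrt dL_2\|y-x\|$ is valid.* This is the triangle inequality for the root mean square, since $\|\nabla^2f(y)-\nabla^2f(x)\|_F\le\sqrt dL_2\|y-x\|$.

*(Memory-less case):* The initial error is at most $\sqrt dL_1$, and the condition on $\mu$ gives $\phi\le\sqrt dL_1$. So $\sqrt dL_1-\phi$ is valid initially, and

$$(\mathbb Ee_k^2)^{1/2}\le\phi+\eta^{r(k)}(\sqrt dL_1-\phi)\le\epsilon\delta .$$

*(Warm-start case):* If $e_0\ge\phi/2$, then $c_1$ is valid initially. The two rules above are exactly recursion (2), so

$$(\mathbb Ee_k^2)^{1/2}\le\phi+\eta^{r(k)}c_k\le\epsilon\delta .$$

If $e_0<\phi/2$, start from the valid number $-\phi/2$ instead. This raises the initial value, and hence the final bound, by at most $\phi/2\le\epsilon\delta/2$.

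In each case, Markov's inequality $\mathbb P(e_k\ge\epsilon)\le\mathbb Ee_k^2/\epsilon^2$ completes the proof. ∎

## APPENDIX B
## PROOFS OF SECTION II-B

### 1) PROOF OF PROPOSITION 1

*The instance.* For even $d$, take $f(y)=\sum_i(-1)^i\cos y_i$, with $L_1=L_2=L_3=1$. This function is also Lipschitz, as [1] additionally requires. Take $x_1=0$ and $\hat H_1^0=0$. The initial error is traceless and has norm $e_0=\sqrt d$.

Choose an integer $s$ with $\exp((\gamma/2-1)s)>2/\delta$, and set

$$r=r(1)=sN,\qquad\epsilon=\tfrac12\sqrt d\exp(-s).$$

Assume $d\ge4s+1$ and $N>\gamma$. Then

$$(1-\gamma/N)^{r/2}\sqrt d\le\sqrt d\exp(-\gamma s/2)<\epsilon\delta,$$

so the hypotheses of both cases hold for all sufficiently small $\mu$.

*A pathwise bound.* Let $T_j$ be the traceless part of the error after $j$ updates, so that $e_1\ge\|T_r\|_F$. The difference $T_j-T_{j-1}$ is a multiple of $u_ju_j^T-I_d/d$, whose squared norm is $1-1/d$. Minimizing over this multiple gives

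$$\|T_j\|_F^2\ge(1-\xi_j)\|T_{j-1}\|_F^2,\qquad\xi_j=\frac d{d-1}(u_j^TW_ju_j)^2,$$

where $W_j=T_{j-1}/\|T_{j-1}\|_F$. If $T_{j-1}=0$, put $W_j=W_1$.

*Moments.* By (4), the conditional mean of $\xi_j$ given the past is the constant $2d/((d-1)N)$. In particular, the $\xi_j$ are uncorrelated.

Condition on the past. The eigenvalues of $W_j$ satisfy $\sum\lambda_i=0$ and $\sum\lambda_i^2=1$. Since $g_i^2-1$ has mean 0, variance 2 and fourth moment 60,

$$\mathbb E(g^TW_jg)^4=\mathbb E\Big(\sum_i\lambda_i(g_i^2-1)\Big)^4=60\sum_i\lambda_i^4+12\sum_{i\ne l}\lambda_i^2\lambda_l^2\le60 .$$

Dividing by $\mathbb E\|g\|^8\ge d^4$ gives $\mathbb E\xi_j^2\le60/(d^2(d-1)^2)$. Therefore

$$\sum_{j\le r}\mathbb E\xi_j^2\le v:=\frac{60s(d+2)}{d(d-1)^2}.$$

*Conclusion.* The sum $\sum_j\xi_j$ has mean $2sd/(d-1)\le2s+\frac12$ and variance at most $v$. By Chebyshev's and Markov's inequalities, with probability at least $1-8v$,

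$$\sum_j\xi_j\le2s+1\qquad\text{and}\qquad\sum_j\xi_j^2\le\tfrac14 .$$

On this event every $\xi_j\le\frac12$, so $1-\xi_j\ge\exp(-\xi_j-\xi_j^2)$. Consequently

$$e_1^2\ge d\exp(-2s-5/4)>\epsilon^2 .$$

Thus $\mathbb P(e_1\ge\epsilon)\ge1-8v=1-O(d^{-2})$. For $\gamma=3$, $\delta=0.1$ and $d=100$, we may take $s=6$, and then $8v<0.3$. ∎

### 2) PROOF OF PROPOSITION 2

We use Banach's theorem [10]: the operator norm of a symmetric multilinear form $A$ on Euclidean space equals $\max_{\|u\|=1}|A[u,\dots,u]|$.

*The function.* Fix a unit vector $w$, and put

$$p(x)=\tfrac16\big(3(w^Tx)\|x\|^2-4(w^Tx)^3\big),\qquad J=I_d-2ww^T.$$

Then $\nabla^2p(tw)=tJ$. For a unit vector $u$ with $w^Tu=\cos\theta$, we have $D^3p[u,u,u]=-\cos3\theta$, so $\|D^3p\|=1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For small $\tau>0$, define

$$f(x)=p(x)\chi(\tau^2\log\|x\|)+\tau h(x),\qquad h(x)=\|x\|^4\chi(\log\|x\|).$$

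This function is smooth and compactly supported, and equals $p(x)+\tau\|x\|^4$ on the unit ball. Below, $O(\cdot)$ refers to $\tau\to0$ with $d$ fixed.

For $1\le m\le4$, the $m$-th derivative of $\chi(\tau^2\log\|x\|)$ vanishes on the unit ball and is $O(\tau^2\|x\|^{-m})$ outside it. The first term of $f$ therefore has third derivative of norm at most $1+O(\tau^2)$ and fourth derivative $O(\tau^2)$.

The norm of $D^4h$ is bounded independently of $d$. Indeed, by Banach's theorem it suffices to differentiate along lines, each line lies in a plane through the origin, and $h$ is radial. For small $\tau$ we may thus take $1\le L_2=1+O(\tau)$ and $L_3=12K\tau$, with $K$ an absolute constant.

*The parameters.* Take $\mu=1$. Then $\phi=a\tau$, where $a=K/(d(1-\eta))\le K(d+2)$. Set

$$x_1=0,\quad\hat H_1^0=0,\quad e_0=0,\quad r(1)=1,\quad x_2=-\frac{a\tau}{\sqrt d}w,\quad r(2)=0,$$

$$\epsilon=\tau\Big(a+\frac1{2\sqrt d}\Big),\qquad\delta=\frac{\phi+c_2}{\epsilon}.$$

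Here $c_2=(L_2-\eta)\phi>0$. So the condition on $\mu$ holds, and the condition on $r(2)$ holds with equality. Since $\phi+c_2=\tau(aL_2+K/d)$,

$$\lim_{\tau\to0}(1-\delta)=\frac{1/(2\sqrt d)-K/d}{a+1/(2\sqrt d)}.$$

For large $d$ this is at least a positive constant times $d^{-3/2}$, and so exceeds $48/N$. Fix such a $d$. Then $0<\delta<1-48/N$ for small $\tau$.

*The error.* Since $p$ is odd, the single update produces $\hat H=2\tau uu^T$. Also $\nabla^2f(x_2)=-a\tau J/\sqrt d+O(\tau^3)$. Pairing the error with the unit-norm matrix $J/\sqrt d$ gives

$$e_2\ge\tau\Big(a+\frac{2-4(w^Tu)^2}{\sqrt d}\Big)-O(\tau^3).$$

For small $\tau$ this exceeds $\epsilon$ whenever $(w^Tu)^2\le\frac14$. By (4), $\mathbb E(w^Tu)^4=3/N$, so Markov's inequality yields $\mathbb P(e_2\ge\epsilon)\ge1-48/N>\delta$. ∎
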